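\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ri}{\mathrm{ri}}
\newcommand{\pf}{\mathrm{pf}}

\begin{document}

\title{The Share of Time Value Earned by Rolling Intrinsic Exercise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rolling intrinsic exercise is compared with optimal stochastic exercise, in discrete time and at arbitrary volatility. We first consider swing contracts, that is, storage whose volume bounds do not bind, with convex operating costs. Time values are integrated over the contract volume and over all real carry costs. Of this total, rolling intrinsic earns at least one third, for every initial forward curve and every square integrable martingale model whose increments have time-homogeneous covariances. Without homogeneity the bound is $1/(3+\ln K)$, where $K$ measures how late the price information arrives. For long contracts with mean-reverting prices the share is asymptotically at least one half, and this constant is sharp. We also find the exact worst-case share for a single storage with concave volume dependent rates, no operating costs, and daily rates that sum to at most its capacity. It is the ratio of the smaller to the larger slope if both rates taper linearly to zero, and it is zero otherwise.
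\end{abstract}

\section{Introduction}

The holder of a storage or a swing contract has to decide each day how much to inject or release. Part of the contract value, the intrinsic value, can be locked in at once on the forward market. The rest is the time value, which is earned only by reacting to later price moves. The best reaction can be computed by dynamic programming or regression Monte Carlo~\cite{BdJ}, provided one has a calibrated price model. Traders often do without a model. They solve the deterministic problem on today's forward curve, carry out its first step, and repeat this the next day. This is the rolling intrinsic (RI) strategy~\cite{GK}. The question is how much of the time value it earns.

In numerical tests RI is usually close to optimal, for gas~\cite{LMS,Sec15} and for batteries~\cite{NZ}, although it can lose appreciably when the rates are low~\cite{WWQ}. It is known to earn at least the intrinsic value~\cite{Sec15}. It is exactly optimal for a frictionless storage that can be filled or emptied in one step~\cite{Sec10}, and when the whole curve moves by a common martingale factor~\cite{CFGZ}. Recent guarantees for related re-solving rules~\cite{AKK,KM} concern i.i.d.\ prices, and those rules use the price distribution. We know of no earlier result that guarantees RI a positive share of the time value for rate-limited contracts under general price dynamics.

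Our starting point is the work of Lesnik~\cite{L15,L10}. He argues that the stochastic and intrinsic trigger prices agree to first order in the price fluctuations, and reports a simulation in which RI gives up 2\% of the time value. A first order argument cannot bound this share, because the time value itself vanishes with the fluctuations. Indeed, for an individual contract the share can be zero at arbitrarily small volatility.

We show that such contracts cannot account for most of the time value of their family without RI earning a fixed part of it elsewhere in that family. The family is suggested by the intrinsic solution in~\cite{L15}: away from the volume bounds the trigger price is a straight line, whose height is set by the contract volume and whose slope is the carry cost. We integrate over both parameters, with the carry cost running over the whole real line. The initial curve and the operating costs then drop out of our bounds, and only variances of calendar spreads remain. For contracts whose volume bounds do not bind, RI earns at least one third of the integrated time value if the increments of the curve have time-homogeneous covariances. A logarithmic correction covers all other square integrable models (Theorem~\ref{th:main}). For long contracts with mean reversion the sharp asymptotic constant is one half. If the noise is also symmetric and asymptotically independent, and curve and costs are bounded, it is enough to integrate over the volume (Theorem~\ref{th:long}).

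We then ask which storages have a guarantee without any averaging. Among frictionless storages with concave rates that sum to at most the capacity, these are exactly the ones whose rates taper linearly to zero. We find their worst-case share, and show that no rule based on forward curves alone has a better one (Theorem~\ref{th:rates}).

Sec.~\ref{sec:form} sets up the problem. The main bound is derived in Sec.~\ref{sec:avg}, and long contracts are treated in Sec.~\ref{sec:long}. Sec.~\ref{sec:other} deals with a free terminal condition and with volume dependent rates. Sec.~\ref{sec:disc} collects the results and their limits. One inequality and the extremal examples are left to the appendices.

\section{Problem formulation}
\label{sec:form}

There are $n\ge2$ delivery dates $t=1,\dots,n$. The spot prices $s_t$ are square integrable and adapted to a filtration $(\mathcal F_t)$ with trivial $\mathcal F_0$. The forward prices are
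\[
 F(t,T)=\E[s_T\mid\mathcal F_t],\qquad 0\le t\le T,
\]
and $F_t$ denotes the curve observed at time $t$. We make no Markov or distributional assumption.

The daily change of volume lies in $[r_{min},r_{max}]$, and the initial and terminal volumes are fixed. Until Sec.~\ref{sec:rates} the volume bounds do not bind in between. This is automatic for a swing contract, where the volume only moves one way. As in~\cite{BBP} we take $r_{max}-r_{min}$ as the unit of volume and write the daily change as $r_{max}-x_t$. A strategy is then an adapted sequence of releases with
\[
 0\le x_t\le1,\qquad x_1+\dots+x_n=k,
\]
where $k\in[0,n]$ is the contract volume. The operating cost at date $t$ is a deterministic convex Lipschitz function $\gamma_t(x_t)$. This includes proportional injection and release costs. There is also a carry cost $\lambda$ per unit of stored volume per date. After summation by parts the profit is
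\begin{equation}
\label{eq:S}
 S=\sum_{t=1}^n\big[x_t\,(s_t-\lambda t)-\gamma_t(x_t)\big],
\end{equation}
up to a term that does not depend on the strategy and cancels from all time values. Thus changing $\lambda$ is the same as adding a linear trend to the forward curve, and both signs of $\lambda$ are meaningful.

For a curve $f$ and a remaining volume $k\in[0,n-t+1]$, the intrinsic value from date $t$ onwards is
\begin{equation}
\label{eq:I}
 I_t(k;f)=\max\Big\{\sum_{T=t}^n\big[x_T(f_T-\lambda T)-\gamma_T(x_T)\big]:\ 0\le x_T\le1,\ \sum_{T=t}^n x_T=k\Big\},
\end{equation}
and $I_{n+1}=0$. It is convex in $f$. With volume $k_t$ left at date $t$, the RI strategy releases the first component of a maximiser of $I_t(k_t;F_t)$. If there is a choice it takes the smallest.

We compare three excesses over the intrinsic value:
\[
 \theta^{\ri}=\E S^{\ri}-I_1(k;F_0),\qquad
 \theta=\sup\E S-I_1(k;F_0),\qquad
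 \theta^{\pf}=\E I_1(k;s)-I_1(k;F_0).
\]
Here $\theta$ is the time value, $\theta^{\ri}$ is the part earned by RI, and $\theta^{\pf}$ is what a holder with perfect foresight would earn. Clearly $\theta^{\ri}\le\theta\le\theta^{\pf}$. The integrated time value is
\begin{equation}
\label{eq:Theta}
 \Theta=\int_\R\int_0^n\theta(k,\lambda)\,dk\,d\lambda,
\end{equation}
and $\Theta^{\ri}$, $\Theta^{\pf}$ are defined in the same way. We shall see that all three are finite.

To interpret these integrals, draw $k$ uniformly from $[0,n]$ and $\lambda$ uniformly from $[-\Lambda,\Lambda]$. The ratio of the means of $\theta^{\ri}$ and $\theta$ tends to $\Theta^{\ri}/\Theta$ as $\Lambda\to\infty$. For bounded prices the limit is reached at a finite $\Lambda$, since a steep enough trend fixes the whole schedule.

\section{Solution of the averaged problem}
\label{sec:avg}

\subsection{Gain from re-optimisation}

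Define the expected gain from the price move at date $t$ by
\[
 J_t(k)=\E\big[I_t(k;F_t)\mid\mathcal F_{t-1}\big]-I_t(k;F_{t-1}).
\]
We compute it with a regular conditional distribution, so that it is continuous in $k$. By Jensen's inequality $J_t\ge0$. For any strategy the remaining volume $k_t$ is $\mathcal F_{t-1}$-measurable, and
\[
 x_t(s_t-\lambda t)-\gamma_t(x_t)\le I_t(k_t;F_t)-I_{t+1}(k_{t+1};F_t),
\]
with equality for RI. Taking expectations and summing over $t$ gives
\begin{equation}
\label{eq:tele}
 \E S-I_1(k;F_0)\le\sum_{t=1}^n\E J_t(k_t),\qquad\text{with equality for RI.}
\end{equation}
Telescoping arguments of this kind are standard, compare~\cite{Sec15,VB}. The difficulty is that $J_t$ depends strongly on the volume, and RI may arrive at a volume where it vanishes.

\subsection{Integration over the volume}
\label{sec:vol}

Cut the release capacity of date $T$ into slices $y\in[0,1]$, and give slice $(T,y)$ the net price
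\[
 P(T,y)=f_T-c_T(y),\qquad c_T(y)=\lambda T+\gamma_T'(y).
\]
It is nonincreasing in $y$, so problem~\eqref{eq:I} is solved by using the best slices of total measure $k$. Let $m=n-t+1$, and let $P^*$ be the decreasing rearrangement of $P$ on $[0,m]$. Up to a constant, $I_t(k;f)=\int_0^kP^*$. Moreover
\[
 \int_0^m\!\!\int_0^kP^*(\kappa)\,d\kappa\,dk=\int_0^m(m-\kappa)P^*(\kappa)\,d\kappa=\frac12\iint\max(P,P'),
\]
where the last integral runs over all pairs of slices. Pairs from the same date contribute an affine function of $f$. For the other pairs we use $\max(P,P')=P'+(P-P')^+$, and obtain
\begin{equation}
\label{eq:pairs}
 \int_0^mI_t(k;f)\,dk=\sum_{t\le i<j\le n}\Phi_{ij}(f_i-f_j)+(\text{affine in }f),
\end{equation}
where
\[
 \Phi_{ij}(z)=\int_0^1\!\!\int_0^1\big(z-c_i(y)+c_j(y')\big)^+dy\,dy'.
\]
This is the pay-off of a calendar spread option, averaged over strikes. Its time value on a random spread $Z$ is
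\[
 \tau_{ij}[Z]=\E\Phi_{ij}(Z)-\Phi_{ij}(\E Z)\ge0.
\]

We now run RI for all contract volumes at once, on one price path. Treating all volumes together is an idea familiar from sequential assignment~\cite{DLR}. The point here is that no level of remaining volume is ever left unoccupied.

At date $t$, list the slices in decreasing order of price, with today's slices last among equals. The release $x_t$ is the measure of today's slices among the first $k_t$. The new volume $k_{t+1}=k_t-x_t$ is the measure of the others. Both are nondecreasing in $k_t$. Hence $k_t\mapsto k_{t+1}$ is a nondecreasing $1$-Lipschitz map of $[0,m]$ onto $[0,m-1]$. By composition, $k\mapsto k_t(k)$ is a nondecreasing $1$-Lipschitz map of $[0,n]$ onto $[0,m]$. Since $J_t\ge0$, on every path
\begin{equation}
\label{eq:cover}
 \int_0^nJ_t(k_t(k))\,dk\ \ge\ \int_0^nJ_t(k_t(k))\,k_t'(k)\,dk\ =\ \int_0^mJ_t(\kappa)\,d\kappa.
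\end{equation}
The affine term in~\eqref{eq:pairs} does not contribute to the right side, because $F_t$ is a martingale. The expectation of the right side is therefore
\[
 \sum_{t\le i<j\le n}\Big(\E\Phi_{ij}\big(F(t,i)-F(t,j)\big)-\E\Phi_{ij}\big(F(t-1,i)-F(t-1,j)\big)\Big).
\]
We sum over $t$ and use~\eqref{eq:tele}. For each pair $i<j$ the terms $t=1,\dots,i$ telescope, and we arrive at
\begin{equation}
\label{eq:lower}
 \int_0^n\theta^{\ri}\,dk\ \ge\ \sum_{i<j}\tau_{ij}\big[s_i-F(i,j)\big].
\end{equation}
So the contracts of all volumes, each exercised by RI, together earn at least the time value of one spread option for every pair of dates.

For an upper bound we use information relaxation~\cite{Rog,BSS}. Let $\eta_u$ be any square integrable martingale differences, and put
\[
 \tilde s_i=s_i+\sum_{u=i+1}^n\eta_u.
\]
Every strategy has $\E[x_i\tilde s_i]=\E[x_is_i]$, hence $\sup\E S\le\E I_1(k;\tilde s)$. As $\E\tilde s=F_0$, Eq.~\eqref{eq:pairs} gives
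\begin{equation}
\label{eq:upper}
 \int_0^n\theta\,dk\le\sum_{i<j}\tau_{ij}[\tilde s_i-\tilde s_j],\qquad\qquad
 \int_0^n\theta^{\pf}\,dk=\sum_{i<j}\tau_{ij}[s_i-s_j].
\end{equation}

\subsection{Integration over the carry cost}

Put $\psi_Z(d)=\E(d+Z-\E Z)^+-d^+\ge0$. Then
\begin{equation}
\label{eq:psi}
 \tau_{ij}[Z]=\int_0^1\!\!\int_0^1\psi_Z\big(\E Z-c_i(y)+c_j(y')\big)\,dy\,dy'.
\end{equation}
The integral of $\psi_Z$ over the real line is $\frac12\Var Z$. This is the usual replication of variance by options of all strikes~\cite{CM}. The carry cost enters~\eqref{eq:psi} only by adding $\lambda(j-i)$ to the argument. Hence, by Tonelli's theorem,
\[
 \int_\R\tau_{ij}[Z]\,d\lambda=\frac{\Var Z}{2(j-i)}.
\]
The initial curve and the operating costs have disappeared.

Let $\delta_u(T)=F(u,T)-F(u-1,T)$ be the move of the curve at date $u$. Moves at different dates are uncorrelated, so~\eqref{eq:lower} becomes
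\begin{equation}
\label{eq:A}
 2\Theta^{\ri}\ \ge\ A:=\sum_{i<j}\frac{\Var\big(s_i-F(i,j)\big)}{j-i}=\sum_{u=1}^nA_u,\qquad
 A_u=\sum_{u\le i<j}\frac{\E\big(\delta_u(i)-\delta_u(j)\big)^2}{j-i}.
\end{equation}
In the upper bound we have
\[
 \tilde s_i-\tilde s_j=\big(s_i-F(i,j)\big)-\sum_{u=i+1}^j\big(\delta_u(j)-\eta_u\big),
\]
and the terms on the right are again uncorrelated. Therefore
\begin{equation}
\label{eq:B}
 2\Theta\ \le\ A+\sum_{u=1}^nB_u,\qquad
 B_u=\sum_{i<u\le j}\frac{\E\big(\delta_u(j)-\eta_u\big)^2}{j-i}.
\end{equation}
The term $A_u$ counts exchanges between two dates that are still open when the move $\delta_u$ is seen. The term $B_u$ counts exchanges with a date that has already passed.

\subsection{Exchanges with past dates}

Let $m_u=n-u+1$. We take $\eta_u$ to be the parallel part of the move, and let $D_u$ measure the rest:
\[
 \eta_u=\frac1{m_u}\sum_{T=u}^n\delta_u(T),\qquad D_u=\E\sum_{T=u}^n\big(\delta_u(T)-\eta_u\big)^2.
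\]
Applying the inequality of Appendix~\ref{app:hardy} to the vector $\delta_u$ and taking expectations gives
\begin{equation}
\label{eq:hardyE}
 B_u\le2A_u+\Big(\ln\frac n{m_u}-1\Big)D_u,\qquad D_u\le A_u.
\end{equation}
The logarithm is large only near the end of the contract. To control it we compare the mean of $D_u$ over the last $m$ dates with its mean over all dates:
\begin{equation}
\label{eq:K}
 K=\max_{1\le m\le n}\ \frac{\frac1m\sum_{u>n-m}D_u}{\frac1n\sum_{u}D_u},\qquad 1\le K\le n.
\end{equation}
If all $D_u$ vanish, then $\Theta=0$ by~\eqref{eq:B}, and we put $K=1$. Otherwise give date $u$ a probability proportional to $D_u$. The event $\ln(n/m_u)\ge w$ consists of the last $\lfloor ne^{-w}\rfloor$ dates, so it has probability at most $Ke^{-w}$. The mean of $\ln(n/m_u)$ is then at most
\[
 \int_0^\infty\min(1,Ke^{-w})\,dw=1+\ln K.
\]
Summing~\eqref{eq:hardyE} over $u$ we find
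\begin{equation}
\label{eq:sumB}
 \sum_uB_u\le2A+\ln K\sum_uD_u\le(2+\ln K)A.
\end{equation}

Call a model \emph{homogeneous} if, for all lags $r$ and $r'$, the variance of $\delta_u(u+r)-\delta_u(u+r')$ is constant or nonincreasing in $u$. Every additive model $dF(t,T)=\sum_l\sigma_l(T-t)\,dW^l_t$ is homogeneous, for any number of factors and any loadings. The same holds with square integrable L\'evy martingales as drivers, and when the valuation date lies well before the first delivery.

In a homogeneous model $K=1$. Indeed, $D_u=m_u^{-1}\sum_{u\le i<j}\E(\delta_u(i)-\delta_u(j))^2$. So $D_{u+1}$ is at most the expected sum of squared deviations of the first $m_u-1$ entries of $\delta_u$ from their own mean. Restoring the last entry cannot decrease such a sum. Thus $D_{u+1}\le D_u$, and the maximum in~\eqref{eq:K} is attained at $m=n$.

\subsection{Conclusion}

Eqs.~\eqref{eq:A}, \eqref{eq:B} and~\eqref{eq:sumB} prove the following result.

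\begin{theorem}
\label{th:main}
Consider the contracts of Sec.~\ref{sec:form}, with any number of dates and any convex Lipschitz operating costs. For every square integrable price model, the time values integrated over volume and carry cost satisfy
\[
 \Theta^{\ri}\ \ge\ \frac{\Theta}{3+\ln K},
\]
with $K\in[1,n]$ given by~\eqref{eq:K}. In particular $\Theta^{\ri}\ge\Theta/3$ in every homogeneous model, whatever the initial forward curve and the size of the volatility.
\end{theorem}

The logarithm is needed. Appendix~\ref{app:late} gives a model with $K=n/2$ and $\Theta\ge\frac14\ln(n-1)\,\Theta^{\ri}>0$.

\section{Long contracts}
\label{sec:long}

Now fix the noise $\xi_t=s_t-F(0,t)$ and the filtration for all $t\ge1$, and let $n\to\infty$. Write $v_t=\Var s_t$. We call the model \emph{mean-reverting} if
\begin{equation}
\label{eq:mr}
 v_t\le M,\qquad \liminf_{n\to\infty}\frac1n\sum_{t\le n}v_t>0,\qquad
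 \varepsilon_h:=\sup_i\Var F(i,i+h)\to0\quad(h\to\infty).
\end{equation}
An example is the lognormal one-factor model $dF/F=\sigma e^{-\alpha(T-t)}dW$ used in~\cite{L15}, for any $\alpha,\sigma>0$ and any initial curve bounded above and away from zero. There
\[
 \Var F(i,i+h)=F(0,i+h)^2\Big(\exp\Big[\frac{\sigma^2}{2\alpha}e^{-2\alpha h}\big(1-e^{-2\alpha i}\big)\Big]-1\Big),\qquad h\ge0,
\]
which gives all three conditions.

\subsection{Averaged carry cost}
\label{sec:long1}

Let $H_n=1+\frac12+\dots+\frac1n$ and $H_0=0$. We have
\[
 \Var(s_i-s_j)=\Var\big(s_i-F(i,j)\big)+\Var\big(s_j-F(i,j)\big),
\]
and the last term is at most $v_j$. Integrating the identity in~\eqref{eq:upper} over $\lambda$ gives
\[
 2\Theta^{\pf}\le A+H_n\sum_jv_j.
\]
On the other hand $\Var(s_i-F(i,j))\ge v_i-2\sqrt{M\varepsilon_{j-i}}$. Since $\sum_{i=1}^n(H_n-H_{n-i})=n$,
\[
 A\ \ge\ H_n\sum_iv_i-Mn-2n\sum_{h<n}\frac{\sqrt{M\varepsilon_h}}h\ =\ (1-o(1))\,H_n\sum_iv_i.
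\]
It follows that $\Theta^{\pf}\le(1+o(1))A\le(2+o(1))\Theta^{\ri}$.

\subsection{Fixed carry cost}
\label{sec:long2}

The integration over $\lambda$ can be dropped under two further assumptions.
\begin{enumerate}
 \item[(i)] As $i\to\infty$ and $j-i\to\infty$, the pair $(\xi_i,\xi_j)$ converges in law to two independent copies $(\xi,\xi')$ of a symmetric, nonzero random variable.
 \item[(ii)] The initial slice prices $F(0,t)-c_t(y)$ lie in an interval of fixed length $R$. Apart from this the curve and the costs are arbitrary, and may depend on $n$.
\end{enumerate}
Ornstein--Uhlenbeck noise added to a bounded seasonal curve, with bounded marginal costs and $\lambda=0$, is an example.

Let $\nu$ be the distribution of the initial slice prices, a measure of mass $n$, and put
\[
 Q_Z=\iint\psi_Z(p-p')\,\nu(dp)\,\nu(dp').
\]
After centring, $s_i-F(i,j)$ converges in law to $\xi$, and $s_i-s_j$ to $\xi-\xi'$. Second moments are bounded, so the convergence also holds in the Wasserstein distance of order one. Hence the corresponding functions $\psi$ converge uniformly. They are uniformly bounded, and for fixed $L$ only $O(n)$ pairs have $i\le L$ or $j-i\le L$. Both limits are even functions, by symmetry. Thus~\eqref{eq:lower}, \eqref{eq:upper} and~\eqref{eq:psi} give
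\begin{equation}
\label{eq:Q}
 \int_0^n\theta^{\ri}dk\ge\tfrac12Q_\xi-o(n^2),\qquad \int_0^n\theta^{\pf}dk=\tfrac12Q_{\xi-\xi'}+o(n^2).
\end{equation}

We compare the two forms through the Fourier representation
\[
 |z|=\frac2\pi\int_0^\infty\frac{1-\cos\omega z}{\omega^2}\,d\omega,
\]
as is done for the energy distance~\cite{SR}. For a symmetric $Z$ with characteristic function $\varphi_Z$ we have $\psi_Z(d)=\frac12(\E|d+Z|-|d|)$, and so
\[
 Q_Z=\frac1\pi\int_0^\infty|\hat\nu(\omega)|^2\,\frac{1-\varphi_Z(\omega)}{\omega^2}\,d\omega.
\]
Here $\varphi_{\xi-\xi'}=\varphi_\xi^2$ and $1-\varphi_\xi^2\le2(1-\varphi_\xi)$. Hence $Q_{\xi-\xi'}\le2Q_\xi$.

It remains to see that the errors in~\eqref{eq:Q} are negligible. The nonnegative function $\psi_\xi$ is bounded below by a positive constant on some interval $[-d_0,d_0]$. Cut the support of $\nu$ into $N=\lfloor R/d_0\rfloor+1$ intervals of length at most $d_0$. By the Cauchy--Schwarz inequality, the pairs lying in a common interval have mass at least $n^2/N$. So $Q_\xi$ is at least a constant times $n^2$.

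\subsection{Conclusion}

\begin{theorem}
\label{th:long}
For the contracts of Sec.~\ref{sec:form} and a mean-reverting model~\eqref{eq:mr},
\[
 \liminf_{n\to\infty}\frac{\Theta^{\ri}}{\Theta^{\pf}}\ge\frac12.
\]
If also (i) and (ii) hold, then without integrating over the carry cost
\[
 \liminf_{n\to\infty}\frac{\int_0^n\theta^{\ri}\,dk}{\int_0^n\theta^{\pf}\,dk}\ge\frac12.
\]
Both constants are the best possible, even if perfect foresight is replaced by optimal exercise and the noise is i.i.d. Without the symmetry in (i), the second bound fails for every positive constant.
\end{theorem}

The two bounds were proved above. The remaining claims are proved in Appendix~\ref{app:spikes}.

\section{Other constraint types}
\label{sec:other}

\subsection{Free terminal condition}

Swing contracts usually allow a band of total volumes. Suppose that up to $W$ of the $k$ units may be left at the end, and are paid at a fixed residual price $F_e$. This amounts to an extra date $n+1$ with price $F_e$, no operating cost and slices $y\in[0,W]$. The volume $k$ now runs over $[0,n+W]$.

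Sec.~\ref{sec:vol} applies with $m$ replaced by $m+W$. Since $F(i,n+1)=s_{n+1}$, the pairs $(i,n+1)$ add the same nonnegative terms to the lower bound~\eqref{eq:lower} and to the perfect foresight identity in~\eqref{eq:upper}. This can only raise their ratio. Hence both bounds of Theorem~\ref{th:long} hold for every band width $W$.

\subsection{Volume dependent rates}
\label{sec:rates}

We now turn to a single storage of capacity $1$, with no averaging and no operating costs. The initial volume $q_0$ is fixed, and the volume after date $t$ must satisfy
\[
 L(q_{t-1})\le q_t\le U(q_{t-1}).
\]
Here $L,U:[0,1]\to[0,1]$ are continuous and nondecreasing, $U$ is concave, $L$ is convex, and
\[
 L(0)=0,\qquad L(1)<1,\qquad U(0)>0,\qquad U(1)=1.
\]
So the injection rate $U(q)-q$ and the release rate $q-L(q)$ are concave, and positive for $0<q<1$. Constant rates correspond to $U(q)=\min(q+a,1)$ and $L(q)=\max(q-b,0)$. We call the rates \emph{linear} if
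\begin{equation}
\label{eq:lin}
 U(q)-q=a(1-q),\qquad q-L(q)=bq,\qquad a,b\in(0,1].
\end{equation}

The final volume is paid at a fixed price $s_{n+1}=F_e$. Up to a term independent of the strategy, the expected profit is $\E\sum_tq_t\,\mu_t(t)$, where $\mu_t(T)=F(t,T+1)-F(t,T)$. The spreads $\mu_t(T)$, $t\le T$, can be arbitrary square integrable martingales in $t$, since the curve is recovered from them and $F_e$. Let $I_t(q;\mu)$ be the maximum of $\sum_{T\ge t}q_T\,\mu(T)$ given $q_{t-1}=q$. The gains $J_t(q)$ are defined as before, and~\eqref{eq:tele} holds with the same proof.

Let $\rho$ be the largest number such that $\theta^{\ri}\ge\rho\,\theta$ for all $n$ and all price models. We compute it in three steps.

\subsubsection{Linear rates}

Replacing $q$ by $1-q$ and $\mu$ by $-\mu$ exchanges injection and release and preserves time values. So we may assume $a\ge b$. By backward induction $I_t$ is affine in $q$. Indeed, write $I_{t+1}(q)=I_{t+1}(0)-qG_{t+1}$, with $G_{n+1}=0$, and put $g=\mu(t)-G_{t+1}$. The best next volume is $U(q)$ if $g>0$ and $L(q)$ if $g<0$. This gives
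\begin{align*}
 I_t(0)&=I_{t+1}(0)+a\,g^+,\qquad\qquad I_t(1)=I_{t+1}(1)+\mu(t)+b\,g^-,\\
 G_t&=-(1-a)g^++(1-b)g^-=\max\big\{-(1-a)g,\,-(1-b)g\big\},
\end{align*}
where $g^-=(-g)^+$. By induction $-g$ and $G_t=I_t(0)-I_t(1)$ are convex functions of the curve $\mu$. The difference $I_t(1)-\frac ba I_t(0)$ is convex as well, because it exceeds the same expression at $t+1$ by $\mu(t)-bg$. Jensen's inequality for these two functions gives $\frac baJ_t(0)\le J_t(1)\le J_t(0)$. Since $J_t$ is affine in $q$,
\[
 \tfrac ba\,J_t(0)\le J_t(q)\le J_t(0),\qquad 0\le q\le1.
\]
By~\eqref{eq:tele}, $\theta\le\sum_t\E J_t(0)\le\frac ab\,\theta^{\ri}$. Thus $\rho\ge b/a$.

\subsubsection{An upper bound for every forward-based rule}

Call a rule \emph{forward-based} if its decision at date $t$ is a function of the contract and of the curves $F_0,\dots,F_t$. RI is such a rule. Suppose that a forward-based rule earns at least $\rho'\theta$ above the intrinsic value in every model, where $\rho'\ge0$.

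Take a short final period whose spreads are random with mean $\bar\mu$, and are all revealed on its first date. Let $w(q)$ be its intrinsic value on the curve $\bar\mu$, and $J(q)$ the gain from the revelation. Both are continuous, and $w$ is concave. Let $[q_-,q_+]$ be the set of maximisers of $w$. We claim that
\begin{equation}
\label{eq:test}
 \rho'\,J(z)\le\min\{J(q_-),J(q_+)\}\qquad\text{for every }z\in[q_-,q_+].
\end{equation}

Put $N$ dates without news in front of the final period. Their spreads are zero, except for a spread $\epsilon>0$ at date $N$. We have $U(q)\ge q+U(0)(1-q)$ and $L(q)\le L(1)q$. So the volumes reachable at date $N$ form an interval whose ends tend to $0$ and $1$. Let $\epsilon\to0$, and let $N\to\infty$ so fast that the maximum of $\epsilon q+w(q)$ over this interval is within $\epsilon^2$ of its maximum over $[0,1]$.

Up to date $N$ the rule sees the same curves as in the deterministic model with final spreads $\bar\mu$. In that model it must earn the full intrinsic value. Hence its volume $q_N$ maximises $\epsilon q+w(q)$ over the reachable interval, and
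\[
 \epsilon q_N+w(q_N)\ge\epsilon q_++\max w-\epsilon^2.
\]
This implies $q_N\ge q_+-\epsilon$ and $w(q_N)\to\max w$, so $q_N\to q_+$. In the random model the rule earns at most $J(q_N)$ above the intrinsic value. A strategy that moves as close to $z$ as it can, and then acts optimally, earns $J(z)-o(1)$. This proves~\eqref{eq:test} for $q_+$. A spread $-\epsilon$ proves it for $q_-$.

For linear rates take one final date with spread $\pm1$, equally likely. Then $w=0$, $J(0)=a/2$ and $J(1)=b/2$. Hence $\rho'\le\min(a,b)/\max(a,b)$.

\subsubsection{Nonlinear rates}

Assume $U(0)\le L(1)$. This says that the injection rate of the empty storage and the release rate of the full storage sum to at most the capacity. If the rates are not linear, then by the symmetry above we may assume that $U$ is not affine.

There is then a number $\bar\mu$ for which $\phi(y)=\bar\mu y+U(y)$ has a unique maximiser $z$, with $0<z<1$. Indeed, $U$ lies strictly above its chord somewhere, so all maximisers are interior when $\bar\mu$ is close to $U(0)-U(1)$. The maximiser is unique for all but countably many $\bar\mu$.

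Take a final period of two dates. The second spread is $1$. The first spread $\mu$ is random with mean $\bar\mu$. Its value from volume $q$ is the maximum of $\mu y+U(y)$ over $L(q)\le y\le U(q)$. So $[q_-,q_+]$ is the set of volumes from which $z$ can be reached in one step. It contains $z$. On this set $J(q)$ is the expected improvement over always choosing $y=z$.

Since $U(0)\le L(1)$, we have $z\le L(1)$ or $z\ge U(0)$. In the first case $L(q_+)=z$. For small $e>0$ let
\[
 \mu-\bar\mu=\begin{cases}e&\text{with probability }1-e^2,\\ -(1-e^2)/e&\text{with probability }e^2.\end{cases}
\]
From $q_+$ only volumes $y\ge z$ can be reached, so $z$ stays optimal when $\mu$ is low. Let $y_e$ maximise $\phi(y)+ey$ on $[0,1]$. Then $y_e\to z$ as $e\to0$, by uniqueness, and
\[
 J(q_+)\le\phi(y_e)-\phi(z)+e(y_e-z)\le e(y_e-z)=o(e).
\]
From $z$ we may choose $y=L(z)<z$ when $\mu$ is low. This gives
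\[
 J(z)\ge e(1-e^2)\big(z-L(z)\big)-e^2\big(\phi(z)-\phi(L(z))\big).
\]
By~\eqref{eq:test}, $\rho'=0$. In the second case $U(q_-)=z$. We reverse the sign of $\mu-\bar\mu$ and repeat the argument with $q_-$ and $U(z)$ in place of $q_+$ and $L(z)$.

\subsubsection{Conclusion}

\begin{theorem}
\label{th:rates}
Consider a storage as in Sec.~\ref{sec:rates}, with concave rates, a fixed residual price and no operating costs.
\begin{enumerate}
 \item For the linear rates~\eqref{eq:lin}, the worst-case share of time value earned by RI is
 \[\rho=\min(a,b)/\max(a,b).\]
 \item For all other rates with $U(0)\le L(1)$ we have $\rho=0$. This includes constant rates with $a+b\le1$.
 \item In both cases no forward-based rule guarantees a larger share.
\end{enumerate}
\end{theorem}

\section{Discussion}
\label{sec:disc}

We have bounded the share of time value earned by RI without expanding in the volatility. The main points are the following.

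\begin{itemize}
 \item RI can bring a swing contract to a volume at which the next price move is useless to it. By~\eqref{eq:cover} it cannot do this to all contracts at once, because every remaining volume is held by some contract. This gives the spread option bound~\eqref{eq:lower}, which holds at each fixed carry cost.

 \item After integration over the carry cost, the bounds~\eqref{eq:A} and~\eqref{eq:B} depend only on the covariances of the curve moves. For a given model they can be evaluated without solving a control problem, and may certify more than the general constant.

 \item In~\cite{L15} the stochastic trigger price is identified with the mean of the triggers computed on each spot path, and approximately with the intrinsic trigger. Both statements are exact for linear rates with $a=b$. There $\rho=1$, and the recursion for $g$ gives $g=C(t)-s_t$ with
 \[
  C(t)=a\sum_{h\ge1}(1-a)^{h-1}F(t,t+h),\qquad F(t,T):=F_e\ \text{ for }T>n.
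 \]
 This trigger is linear in the curve, so it commutes with averaging. Among the storages of Theorem~\ref{th:rates} with $U(0)\le L(1)$, these are the only ones for which RI is optimal in every model.

 \item Small relative fluctuations of the spot price do not by themselves protect the share. All our counterexamples have bounded prices and no operating costs. Multiplying prices and carry cost by a small factor, and then adding a constant to all prices, leaves every share unchanged. So each example can have positive prices that are as nearly constant as we like.
\end{itemize}

The results also have limits.

\begin{itemize}
 \item Theorems~\ref{th:main} and~\ref{th:long} concern integrals over contracts, and~\eqref{eq:Theta} includes steep trends of both signs. They give no bound for one given contract. They are worst-case statements, and do not predict the shares close to one that are seen in simulations.

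 \item For homogeneous models and arbitrary horizons the best constant lies between $1/3$ and $1/2$, since the model of Appendix~\ref{app:spikes} is homogeneous. We have not determined it.

 \item We have no averaged bound for storage with binding volume bounds or with a cycle constraint. The pair formula~\eqref{eq:pairs} is not available there.
\end{itemize}

\appendix

\section{A Hardy-type inequality}
\label{app:hardy}

Let $f_0,\dots,f_{m-1}$ be real numbers with mean $\bar f$, let $n\ge m$, and put
\[
 \mathcal D=\sum_r(f_r-\bar f)^2,\qquad \mathcal A=\sum_{r<r'}\frac{(f_r-f_{r'})^2}{r'-r}.
\]
We show that
\begin{equation}
\label{eq:hardy}
 \mathcal B:=\sum_r(f_r-\bar f)^2\sum_{l=1}^{n-m}\frac1{r+l}\ \le\ 2\mathcal A+\Big(\ln\frac nm-1\Big)\mathcal D,\qquad \mathcal D\le\mathcal A.
\end{equation}
With $f_r=\delta_u(u+r)$ and $l=u-i$ this is~\eqref{eq:hardyE}. As in Hardy's classical inequality, the proof compares a function with its running mean.

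Define $f(x)=f_r$ on $(r,r+1]$, and let
\[
 \beta(y)=\frac1y\int_0^yf,\qquad \zeta(y)=f(y)-\beta(y).
\]
Then $\zeta=0$ on $(0,1]$, $\beta'=\zeta/y$ almost everywhere, and $\beta(m)=\bar f$. Differentiating $\int_0^yf^2-y\beta(y)^2$ shows that it equals $\int_0^y\zeta^2$. Hence for every number $c$
\begin{equation}
\label{eq:run}
 \frac1y\int_0^y(f-c)^2=\frac1y\int_0^y\zeta^2+\big(\beta(y)-c\big)^2.
\end{equation}
In particular $\mathcal D=\int_0^m\zeta^2$. Put
\[
 Y=\int_0^m\frac1y\int_0^y\zeta(x)^2\,dx\,dy=\int_0^m\zeta(x)^2\ln\frac mx\,dx\ \ge0.
\]

First take $c=f(y)$ in~\eqref{eq:run} and integrate over $y$:
\begin{equation}
\label{eq:DY}
 \mathcal D+Y=\iint_{0<x<y<m}\frac{(f(x)-f(y))^2}{y}\,dx\,dy\le\mathcal A.
\end{equation}
The inequality holds because $y>r'\ge r'-r$ on the cell belonging to $r<r'$. It proves $\mathcal D\le\mathcal A$.

Next take $c=\bar f$ and integrate:
\[
 \int_0^m(f(x)-\bar f)^2\ln\frac mx\,dx=Y+\int_0^m(\beta(y)-\bar f)^2dy.
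\]
By the Cauchy--Schwarz inequality,
\[
 (\beta(y)-\bar f)^2=\Big(\int_y^m\frac{\zeta(x)}x\,dx\Big)^2\le\ln\frac my\int_y^m\frac{\zeta(x)^2}x\,dx.
\]
Since $\int_0^x\ln(m/y)\,dy=x\,(1+\ln(m/x))$, the right side integrates to $\mathcal D+Y$. Therefore
\begin{equation}
\label{eq:logw}
 \int_0^m(f(x)-\bar f)^2\ln\frac mx\,dx\le\mathcal D+2Y.
\end{equation}

Finally, by convexity $1/(r+l)$ is at most the integral of $1/(x+y)$ over $r<x<r+1$, $l-1<y<l$. Summing over $l$ gives
\[
 \sum_{l=1}^{n-m}\frac1{r+l}\le\int_r^{r+1}\ln\frac{x+n-m}x\,dx\le\ln\frac nm+\int_r^{r+1}\ln\frac mx\,dx.
\]
With~\eqref{eq:logw} this yields $\mathcal B\le\mathcal D\ln(n/m)+\mathcal D+2Y$. Now~\eqref{eq:hardy} follows from~\eqref{eq:DY}.

\section{Extremal examples}

In this appendix $F_0=0$ and there are no operating costs. For $\lambda=-g<0$ the net price at date $t$ is $s_t+gt$, so the intrinsic schedule releases as late as possible.

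\subsection{Late information}
\label{app:late}

Let $n\ge3$. All prices are zero except $s_{n-1}=\pm1$, with equal probabilities, revealed at date $n-1$. Only $D_{n-1}$ and $J_{n-1}$ are nonzero, so $K=n/2$. RI arrives at date $n-1$ with volume $\min(k,2)$ if $\lambda<0$, and with $(k-n+2)^+$ if $\lambda>0$. Since $J_{n-1}(0)=J_{n-1}(2)=0$, there is equality in~\eqref{eq:cover}. Hence $\Theta^{\ri}=A/2=1/2$.

Now let $\lambda=-g<0$ and $1\le k\le n-1$. Move the whole intrinsic schedule one date earlier, at a cost $gk$. If $s_{n-1}=-1$, postpone the unit due on that date to date $n$. This shows that $\theta\ge\frac12-gk$. Therefore
\[
 \Theta\ge\int_1^{n-1}\!\!\int_0^\infty\big(\tfrac12-gk\big)^+dg\,dk=\tfrac18\ln(n-1).
\]
For $2\le k\le n-1$ and $0<g<1/(2k)$ we also get single contracts with $\theta^{\ri}=0<\theta$.

\subsection{Independent spikes}
\label{app:spikes}

Let the $s_t$ be independent, equal to $+1$ and $-1$ with probability $p$ each and to $0$ otherwise, with their natural filtration. We treat $\lambda=-g<0$. The case $\lambda>0$ follows on replacing $x_t$ by $1-x_t$, since the estimates for integer volumes below hold whichever way ties are broken.

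It is enough to consider integer $k$. Each map $k_t\mapsto k_{t+1}$ of Sec.~\ref{sec:vol} is affine between consecutive integers and sends integers to integers. So $\theta^{\ri}$ is affine between integers. The same holds for the intrinsic value, while the optimal value is concave in $k$. Hence $\theta$ lies above its linear interpolation.

\emph{Rolling intrinsic.} Let $z=n-t+1-k_t$ be the number of idle dates left. If $k_t=0$ or $z=0$, then $J_t=0$. Otherwise today competes with date $t+z$, and $J_t=p(1-gz)^+$. In that case $z$ falls by one unless $s_t=1$. So each value of $z\ge1$ contributes on at most $1/(1-p)$ dates on average. By~\eqref{eq:tele},
\begin{equation}
\label{eq:exri}
 \theta^{\ri}\le\frac p{1-p}\sum_{z\ge1}(1-gz)^+\le\frac p{2g(1-p)}.
\end{equation}
Also $\theta^{\ri}\le n$ always, and $\theta^{\ri}=0$ for $g\ge1$.

\emph{A better strategy.} Let $g\le1$, $h=\lfloor1/g\rfloor$, $2h\le k\le n-h$ and $t_0=n-k$. The intrinsic schedule releases on all dates after $t_0$. We change it in three ways.
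\begin{enumerate}
 \item On the $h$ dates ending at $t_0$, release whenever $s_t=1$. Let $X$ be the number of these releases.
 \item On the next $h$ dates, skip the release whenever $s_t=-1$, up to $X$ times. Let $X'$ be the number of these dates with $s_t=-1$.
 \item Skip the following $(X-X')^+$ dates, whatever their prices.
\end{enumerate}
The total volume is unchanged, so we may measure net prices from $gt_0$. A release at $t_0-z$ in step 1, or a skip at $t_0+z$ in step 2, gains $1-gz\in[0,1]$. Of the possible skips in step 2, $(X'-X)^+$ are missed. A skip in step 3 costs at most $2gh\le2$ on average. Thus
\begin{equation}
\label{eq:exopt}
 \theta\ge p\sum_{z=0}^{h-1}(1-gz)+p\sum_{z=1}^h(1-gz)-2\,\E|X-X'|\ge ph-2\sqrt{2ph}.
\end{equation}

Integrate~\eqref{eq:exri} over $1/n\le g\le1$, and~\eqref{eq:exopt} over $(\ln n)/n\le g\le1$. Counting both signs of $\lambda$, we find
\[
 \Theta^{\ri}\le\frac p{1-p}\,n\ln n+2n,\qquad \Theta\ge(2-o(1))\,p\,n\ln n.
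\]
The upper limit of the ratio is at most $1/(2(1-p))$, which tends to $1/2$ as $p\to0$. For a fixed carry cost take $g=R/n$ with $R>3$, so that (i) and (ii) hold. The same two estimates give
\[
 \limsup_{n\to\infty}\frac{\int\theta^{\ri}dk}{\int\theta\,dk}\le\frac1{2(1-p)(1-3/R)}.
\]
This tends to $1/2$ as $p\to0$ and $R\to\infty$.

\emph{Skewed spikes.} Keep $g=R/n$, and let $0<e<1$. Let $s_t$ equal $e$ with probability $1/2$, equal $-1$ with probability $e/2$, and vanish otherwise. The argument for~\eqref{eq:exri} gives $\theta^{\ri}\le e^2/(2g)$.

In step 1 we now release unconditionally on the $X=\lfloor eh/4\rfloor$ dates ending at $t_0$, at an expected cost of at most $gX^2$. In step 2 we use only $\lfloor h/2\rfloor$ dates, so that each skip gains at least $1/2$. Here $\E|X-X'|=O(\sqrt h)$, and hence
\[
 \theta\ge\tfrac12X-gX^2-O(\sqrt h)\ge\tfrac1{16}eh-O(\sqrt h).
\]
The upper limit of $\int\theta^{\ri}dk\big/\!\int\theta\,dk$ is at most $8e/(1-3/R)$, which can be made arbitrarily small. This completes the proof of Theorem~\ref{th:long}.

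\end{document}
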